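# The Number of Uncoupled Memory Units Needed to Approximate a Nonlinear Discrete-Time System

Claude

*Autonomous unpublished manuscript*

***Abstract*—A two-stage network stores the past of its input in memory units that do not communicate, and then applies a memoryless readout. This paper asks how many units are needed to approximate, uniformly over the times $0,\dots,T$, a system with $D\ge2$ coupled state variables. A unit may be any continuous recursion, may vary with time, and may read every input channel. In contrast with Kolmogorov's theorem for static maps, no bound in terms of $D$ alone exists. With sufficiently many input channels (of order $D^2T$), the worst-case number of scalar units lies between $(D-1)T+1$ and $2(D-1)T+1$. It is exactly $(D-1)T+1$ if the units may be cascaded. With one input channel, a fixed smooth system of order $D$ requires more than $\sqrt T/D-1$ units of any lower order, and for cascades this growth in $T$ is optimal. In the other direction, $O(D\sqrt T)$ uncoupled scalar units approximate any single-input state-affine system. At a fixed tolerance, $O(T^{1-1/(D+2)})$ suffice for any incrementally stable single-input system. Linear memories can require order $T$ states in both classes. The constructions use time-varying units and unlimited precision.**

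***Index Terms*—Approximation theory, dimension theory, discrete-time systems, Kolmogorov superpositions, locally recurrent networks, nonlinear memory.**

## I. Introduction

Kolmogorov showed that every continuous function of $D$ variables on a cube can be assembled from addition and continuous functions of one variable [1]. The number of these functions depends only on $D$. For *static* maps, therefore, sufficiently general scalar nonlinearities replace interaction among variables at a bounded cost.

A similar hope underlies the design of *dynamic* networks with two stages. The first stage is a collection of simple memory units, and the second is a memoryless readout. Stiles, Sandberg, and Ghosh [2] characterized the families of units that make such networks universal, and called them complete memories. Their motivation was efficiency. Two-stage networks are easier to train than fully recurrent ones, and nonlinear units promised to escape the tradeoff between depth and resolution that limits linear memories. Their theorems do not bound the number of units, and they left open how the complexities of the two stages interact.

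This paper asks *how many low-order units are needed to replace a coupled recursion, when nothing but continuity is required of the units*. The answer has two parts. First, there is no Kolmogorov theorem for memory. Two coupled state variables can already require unboundedly many scalar units, whatever readout is used. We find the worst-case number of scalar units within a factor of two when the input has many channels, and exactly if the units may also be cascaded. Second, on large classes of single-input systems, uncoupled time-varying nonlinear units improve on linear memory by a power of the horizon.

Section II reviews earlier work. Section III states the three main theorems. Section IV applies the third to state-affine systems, stable nonlinear systems, and pattern search memories. Section V discusses the results and what remains open.

## II. Locally Recurrent Networks and Superpositions

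Linear memories followed by static nonlinearities are universal for systems with fading or approximately finite memory [3], [4]. Networks whose feedback is confined to individual units include the gamma memory [5], the habituation and pattern search networks of [2], and the architectures surveyed in [6]. Diagonal state-space models [7] are a recent instance. The effect of stacking them is studied in [8].

Known limitations of such networks are largely modeled on automata theory, where the Krohn–Rhodes theorem identifies machines that cannot be split into simpler ones [9]. There are results for local feedback with standard activation functions [10], [11] and for diagonal state-space models [12], [13]. Zubić *et al.* [14] use communication complexity to bound the ability of affine layers of finite precision to compose functions. These results restrict the form of the units or their precision. Some restriction is unavoidable when the input alphabet is finite, since one real-valued unit can then record the entire input in its digits.

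For real-valued inputs, topological arguments in the tradition of nonlinear widths [15] bound the total dimension of a continuous memory; see, for example, [16] and [17]. Such bounds apply equally to coupled memories. For a system of order $D$ they can never exceed $D$, so they do not measure the cost of removing the coupling.

Our lower bounds adapt the pointer-chasing argument of communication complexity [18]. In place of counting bits we use Holsztyński's universal maps [19] and a lemma on their fibers. The lemma is a close relative of Hurewicz's theorem on dimension-lowering maps and of a waist theorem in [20]. Our upper bounds use Kolmogorov's systems of disjoint cubes and the usual iterative proof of his theorem [1], [21]. We combine these with Kashin's theorem [22], whose use for representations that tolerate corrupted coefficients appears in [23].

## III. Theorems on the Number of Memory Units

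Let $I=[0,1]$. An input with $n$ channels is a sequence $x(0),x(1),\dots$ in $I^n$. A *system of order* $D$ is a map $f$ given by

$$u(t)=\Phi(u(t-1),x(t)),\qquad u(-1)=0,\qquad (f\circ x)(t)=h(u(t)),\tag{1}$$

where $\Phi:\mathbb R^D\times I^n\to\mathbb R^D$ and $h:\mathbb R^D\to\mathbb R$ are continuous.

*Definition 1:* A *bank* of $N$ units of order $d$ consists of states $s_1,\dots,s_N\in\mathbb R^d$, with fixed initial values, that obey

$$s_i(t)=\phi_{i,t}(s_i(t-1),x(t)).\tag{2}$$

In a *cascade*, (2) is replaced by

$$s_i(t)=\phi_{i,t}(s_1(t-1),\dots,s_i(t-1),x(t)).\tag{3}$$

In both cases the $\phi_{i,t}$ are arbitrary continuous maps. The output is $\gamma_t(s_1(t),\dots,s_N(t))$, with $\gamma_t$ continuous. The *error on* $[0,T]$ is the supremum, over all inputs and all $0\le t\le T$, of the distance between this output and $(f\circ x)(t)$.

Units of order one are called *scalar*. A bank with its readout is a two-stage network, and every bank is a cascade. Habituation units form a bank of scalar units. A gamma memory, or a stack of real diagonal state-space layers with continuous maps between them, is a cascade of scalar units. Our lower bounds never use the continuity of $\gamma_t$.

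Let $N_b=N_b(D,d,n,T)$ be the least $N$ with the following property: for every system of order $D$ with $n$ channels and every $\epsilon>0$, some bank of $N$ units of order $d$ has error less than $\epsilon$ on $[0,T]$. Define $N_c$ in the same way for cascades. Then $N_c\le N_b$. If $d\ge D$, both numbers equal one.

*Theorem 1:* Let $D>d\ge1$, $T\ge1$, and $r=\lfloor (D-1)/d\rfloor$. For every $n$,

$$N_c\le rT+1,\qquad N_b\le 2(D-d)T+1.\tag{4}$$

If $n\ge D(drT+2)$, there is a system of order $D$, with output in $[0,1]$, for which every cascade of at most $rT$ units of order $d$ has error at least $1/2$ on $[0,T]$. For such $n$, therefore, $N_c=rT+1$. In particular, for scalar units,

$$(D-1)T+1=N_c\le N_b\le 2(D-1)T+1.\tag{5}$$

The Appendix contains the proof. An error of $1/2$ is achieved by a constant output. Thus, on the system in the theorem, $rT+1$ cascaded units are exact, while one unit fewer is no better than having no memory.

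That system depends on $T$ and has many inputs. The next theorem shows that neither feature is needed to rule out a bounded number of units.

*Theorem 2:* Let $D\ge2$. There is a single-input system of order $D$, with $\Phi$ infinitely differentiable and of compact support, $\Phi(u,0)=0$, and $h(u)=\sin^2(\pi u_1/2)$, that has the following property. For every cascade of $N$ units of order $d<D$, there are two inputs and a time

$$t<D^2(N+1)^2$$

at which the two cascade states coincide, while $u_1(t)=0$ for one input and $u_1(t)=1$ for the other. Consequently, error less than $1/2$ on $[0,T]$ requires

$$N>\sqrt T/D-1.\tag{6}$$

The orders thus form a strict hierarchy. One unit of order $D$ realizes this system for all time, and no finite number of units of order $D-1$ approximates it for all time with error below $1/2$. For cascades, the growth rate can be found for every number of channels.

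*Corollary 1:* Let $D>d\ge1$. There are positive constants $c$ and $C$, depending only on $D$, such that for all $n,T\ge1$,

$$c\min\{T,\sqrt{nT}\}\le N_c\le C\min\{T,\sqrt{nT}\}.\tag{7}$$

Theorem 2 and Corollary 1 are proved in the Appendix. The system of Theorem 2 need not forget its past. The obstruction persists, however, for systems that forget exponentially fast.

*Corollary 2:* For each $D\ge2$ there is a single-input system of order $D$ with the following properties. Its transition map is bounded and is a contraction in the state with ratio $1/2$. Its input–output map is continuous, causal, and time-invariant, and has approximately finite memory. Any cascade of $N$ units of order less than $D$ that approximates it within $\epsilon<1/2$ for all time satisfies

$$N+1\ge c\sqrt{\log(1/(2\epsilon))},$$

where $c>0$ depends only on $D$.

*Proof:* Take $\Phi$ from Theorem 2. Let $\Lambda\ge1$ be a Lipschitz constant for $\Phi$ in $u$, and put $\rho=1/(2\Lambda)$. Let $\theta_t$ map $I$ affinely onto $[2^{-2t-1},2^{-2t}]$. Define

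$$\tilde\Phi(u,\theta_t(x))=\rho^{t+1}\Phi(\rho^{-t}u,x),\qquad t\ge0.$$

Interpolate linearly in the input across the gaps between these intervals, and set $\tilde\Phi(u,0)=0$. Since $\Phi$ is bounded, $\tilde\Phi$ is bounded and continuous. It is $1/2$-Lipschitz in $u$. With the first state coordinate as output, the listed properties of the input–output map follow from contraction and $\tilde\Phi(0,0)=0$.

The input $\theta_t(x(t))$ produces the state $\rho^{t+1}u(t)$, where $u$ is the response of $\Phi$ to $x$. A cascade that receives $\theta_t(x(t))$ is also a cascade driven by $x$. Theorem 2 therefore gives $2\epsilon\ge\rho^{D^2(N+1)^2}$. ∎

We now turn to what a bank *can* do. Divide time into consecutive blocks of length $B$, and let $z_j\in I^{nB}$ list the samples in block $j$. Consider a memory that buffers each block, applies a nonlinear map with $M$ outputs to it, and adds the results to $M$ accumulators. This memory has $nB+M$ states, and every accumulator reads the whole buffer. The next theorem removes that communication at the cost of a constant factor.

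*Theorem 3:* There is an absolute constant $C$ with the following property. Let $f_1,\dots,f_m:I^{nB}\to\mathbb R^M$ be continuous, and let $\epsilon>0$. There is a bank of at most $C(nB+M)$ scalar units such that, at each time $t<mB$, linear functions of its state give

1. the samples received so far in the current block, exactly; and
2. the sum of $f_j(z_j)$ over all blocks completed by time $t$, within $\epsilon$.

The number of units does not depend on $m$, $\epsilon$, or the $f_j$. The proof, in the Appendix, has two steps. A vector form of Kolmogorov's construction represents $M$ functions of $\ell$ variables with $O(\ell+M)$ scalar terms, where separate representations would use order $\ell M$. Each term is then accumulated in the difference between two nearly identical units.

## IV. Examples of Small Banks

Throughout this section $n=1$ and $T\ge1$.

### A. State-Affine Systems

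A system is *state-affine* if $\Phi(u,x)=A(x)u+b(x)$, with $A$ and $b$ continuous. This class includes bilinear systems and linear recursions with input-dependent gates. The matrices $A(x)$ need not commute.

*Corollary 3:* Every single-input state-affine system of order $D$ can be approximated on $[0,T]$, within any $\epsilon>0$, by a bank of $O(D\sqrt T)$ scalar units. The implied constant is absolute.

*Proof:* Take $B=\lceil D\sqrt{T+1}\rceil$. At most $\sqrt{T+1}/D$ blocks are completed by time $T$. Each acts on the state by an affine map whose $D^2+D$ coefficients depend continuously on the block.

Let $f_j$ write these coefficients in a group of coordinates reserved for block $j$, and zeros elsewhere. Then $M=O(D\sqrt T)$, and Theorem 3 supplies all the coefficients with arbitrary accuracy. The readout composes the block maps, processes the samples of any unfinished block, and applies $h$. Uniform continuity on compact sets gives the result. ∎

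### B. Stable Nonlinear Systems

Call a system *incrementally stable with constant* $\Lambda\ge1$ if each $\Phi(\cdot,x)$ maps $I^D$ into itself, and if $h$ and all finite compositions of these maps are $\Lambda$-Lipschitz on $I^D$ in the maximum norm. No rate of forgetting is assumed.

*Corollary 4:* Fix $D$, $\Lambda$, and $\epsilon>0$. Every single-input system of order $D$ that is incrementally stable with constant $\Lambda$ can be approximated within $\epsilon$ on $[0,T]$ by a bank of $O(T^{1-1/(D+2)})$ scalar units. The implied constant depends only on $D$, $\Lambda$, and $\epsilon$.

*Proof:* Put

$$m=\lceil (T+1)^{1/(D+2)}\rceil,\qquad B=\lceil (T+1)/m\rceil,\qquad J=\lceil 2m\Lambda^3/\epsilon\rceil.$$

Let $f_j$ write, in its own group of coordinates, the values of the $j$th block map on the grid of mesh $1/J$ in $I^D$. Then $M=mD(J+1)^D=O(m^{D+1})$.

Use Theorem 3 to read these values within $\Lambda/J$. Clip them to $I^D$ and interpolate multilinearly. This recovers each block map within $2\Lambda/J$. The readout composes the recovered maps and continues as in Corollary 3.

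Replace the true block maps by the recovered ones one at a time, starting with the earliest. Each replacement changes the output by at most $2\Lambda^3/J$, because the later maps are still the true ones. The total error is at most $\epsilon$, and $B+M=O(T^{1-1/(D+2)})$. ∎

Linear memory admits no such savings, even if it is coupled and time-varying. Consider

$$u(t)=u(t-1)+\frac{|2x(t)-1|}{T+1},\qquad h(u)=u.$$

This system is state-affine. Clipping $u$ at one makes it incrementally stable with $\Lambda=1$, and changes nothing on $[0,T]$.

At time $T$, a linear memory with $N$ states applies a linear map of rank at most $N$ to the input. Intersect its kernel with $[-1/2,1/2]^{T+1}$. A vertex $v$ of the resulting polytope has at least $T+1-N$ coordinates equal to $\pm1/2$. The memory confuses the constant input $1/2$ with the input $1/2+v$. Every readout therefore has error at least $\frac12(1-N/(T+1))$.

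### C. Pattern Search Memories

A pattern search unit [2] with template length $k$ has output

$$p(t)=\max_{-1\le j\le t}\alpha^{t-j}g(j).$$

Here $0<\alpha<1$, and $g(j)$ is a positive continuous function of the $k$ samples ending at time $j$, with zeros before time zero. Such units are normally fed by a shared delay line.

*Corollary 5:* On any finite horizon, the outputs of $M$ pattern search units with template lengths at most $k$ can be approximated arbitrarily well by a bank of $O(k+M)$ scalar units. The implied constant is absolute.

*Proof:* As $q\to\infty$, the expression

$$\alpha^t\Big(\sum_{j=-1}^t(\alpha^{-j}g(j))^q\Big)^{1/q}$$

converges to $p(t)$, uniformly on the horizon. Take two partitions of time into blocks of length $2k$, offset by $k$. Each window of length $k$ lies in a block of one of them, and we assign it to one such block.

Apply Theorem 3 to each partition, with $f_j$ listing the $M$ sums of terms assigned to block $j$. The readout adds the terms from unfinished blocks, using the stored samples, and evaluates the displayed expression. ∎

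## V. Discussion

The completeness of a family of memory units guarantees approximation, but Theorems 1 and 2 show that it cannot guarantee a bounded number of units. This is so even if the units are designed for the target, cascaded, and allowed infinite precision. The lower bounds exhibit two inputs with identical memory states, so no enlargement of the feedforward stage can compensate. Theorem 3 shows that nonlinear units nevertheless have a substantial advantage over linear ones.

The upper bounds are existence results. Their units vary with time and can demand very high precision. On a finite horizon, explicit dependence on $t$ can be removed by translating the ranges of a unit at different times to disjoint sets. The unit then contains a clock, and need not have the time-invariance property required of a complete memory in [2]. The units in (4) also read all channels, whereas those in [2] read one. The lower bounds hold with or without these freedoms.

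Two gaps remain. We have not closed the factor of two in (5). For general single-input systems and scalar banks, we know only that $N_b$ exceeds $\sqrt T/D-1$ and is at most $T+1$, the cost of storing every sample. By Corollary 1, a lower bound that grows faster than $\sqrt T$ would have to distinguish banks from cascades.

## Appendix

We use Brouwer's fixed-point theorem, and Tietze's extension theorem for maps into cubes and Euclidean spaces. A *fiber* of a map is the preimage of one of its values. The first lemma is Kolmogorov's covering, with a margin.

*Lemma 1:* Given positive integers $q,L$ and $\delta>0$, there are $\eta\in(0,\delta)$ and $L$ locally finite families of closed cubes in $\mathbb R^q$ with the following properties.

1. Each family consists of all $q$-fold products from a collection of disjoint closed intervals of length less than $\delta$.
2. For each $z\in\mathbb R^q$, all but at most $q$ families have a cube containing the closed ball of radius $\eta$ about $z$, in the maximum norm.

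*Proof:* Put $\sigma=\delta/L$ and $\eta=\sigma/8$. For family $p\in\{1,\dots,L\}$ use the intervals

$$[(aL+p)\sigma+\eta,\ (aL+L+p)\sigma-\eta],\qquad a\in\mathbb Z.$$

Family $p$ can fail at $z$ only if a coordinate of $z$ is within $\sigma/4$ of $(L\mathbb Z+p)\sigma$. Each coordinate causes this for at most one $p$. ∎

A continuous map $\pi$ from a compact metric space $Y$ to a cube $Q$ is *universal* if every continuous $g:Y\to Q$ agrees with $\pi$ at some point. A universal map is onto, since $g$ may be constant. The identity map of a cube is universal by Brouwer's theorem.

*Lemma 2:* Let $\pi=(\pi_1,\dots,\pi_L):Y\to Q_1\times\dots\times Q_L$ be universal, where the $Q_i$ are cubes. Let $F:Y\to\mathbb R^q$ be continuous, with $q<L$. Then some $\pi_i$ is universal on some fiber of $F$.

*Proof:* Suppose not. For each $z\in F(Y)$ and each $i$, there is a continuous map from $F^{-1}(z)$ to $Q_i$ that nowhere agrees with $\pi_i$. Extend it to $g_{z,i}:Y\to Q_i$. By compactness, $z$ has an open neighborhood $O_z$ such that, for all $i$, the maps $g_{z,i}$ and $\pi_i$ agree nowhere on $F^{-1}(O_z)$.

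Choose $\delta$ so that every cube of side less than $\delta$ that meets $F(Y)$ lies in some $O_z$. Take the $L$ families of Lemma 1. For each cube $E$ of family $i$ that meets $F(Y)$, choose $O_z\supset E$ and set $g_i=g_{z,i}$ on $F^{-1}(E)$. These are finitely many disjoint closed sets, so $g_i$ extends to a continuous map from $Y$ to $Q_i$.

By universality, $(g_1,\dots,g_L)$ agrees with $\pi$ at some $y$. Since $q<L$, the point $F(y)$ lies in a cube of some family $i$. Hence $g_i(y)\ne\pi_i(y)$, a contradiction. ∎

A *word* is a finite input segment. We say that a system of order $D$ *supports tables of size* $L$ if there are numbers $a_0,\dots,a_{L-1}\in I$ and words of the following two kinds.

1. An *opening word* of fixed length depends continuously on $\xi\in I^D$ and takes the state $0$ to $\xi$.
2. For each $k\in\{1,\dots,D\}$, a *round of type* $k$ depends continuously on a table $(\xi_0,\dots,\xi_{L-1})\in(I^D)^L$. For every $\alpha$, it takes each state $u\in I^D$ with $u_k=a_\alpha$ to $\xi_\alpha$. All rounds have the same length.

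*Lemma 3:* Suppose a system of order $D$ supports tables of size $L$. Let $r,m,d$ be positive integers with $rd<D$ and $rmd<L$. For every cascade of at most $rm$ units of order $d$, there are two inputs, each an opening word followed by $m$ rounds, that end with the same cascade state and with $u_1=0$ and $u_1=1$, respectively.

*Proof:* Add idle units so that there are exactly $rm$. For $j=0,\dots,m$ we construct a continuous family of inputs, indexed by a compact set $Y_j$. Each input consists of an opening word and $j$ rounds, and the family has two properties.

(a) The final states of the first $rj$ units are constant on $Y_j$.

(b) The final state of the system is a universal map from $Y_j$ to $I^D$.

The opening words give $Y_0=I^D$. Suppose that $Y_j$ has been constructed and $j<m$.

The final states of the next $r$ units define a continuous map from $Y_j$ to $\mathbb R^{rd}$. Regard $I^D$ as a product of $D>rd$ intervals. Lemma 2 gives a fiber $Y'$ and a coordinate $k$ such that $u_k$ takes every value in $I$ on $Y'$. The first $r(j+1)$ units have constant final states on $Y'$.

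Append a round of type $k$. By (3), these units read no later unit. Their states at the end of the round are therefore a continuous function

$$G:(I^D)^L\to\mathbb R^{r(j+1)d}$$

of the table alone. The function is the same for every preceding input in $Y'$.

Apply Lemma 2 to $G$ and the identity map of $(I^D)^L$, viewed as a product of $L$ cubes. We obtain a fiber $Z$ and an index $\alpha$ such that the entry $\xi_\alpha$ is a universal map from $Z$ to $I^D$.

Now choose one input $y\in Y'$ with $u_k=a_\alpha$. Let $Y_{j+1}=\{y\}\times Z$, representing $y$ followed by a round whose table lies in $Z$. Property (a) holds because $G$ is constant on $Z$. Property (b) holds because the new system state is $\xi_\alpha$.

On $Y_m$ the whole cascade state is constant, while the system state covers $I^D$. ∎

*Proof of Theorem 1:* We prove the lower bound first. Let $L=drT+1$. Use $D(L+1)$ channels to supply a vector $c\in I^D$ and a table $(\xi_0,\dots,\xi_{L-1})$, and ignore any other channels. With $\tau(z)=\max\{0,1-|z|\}$, define

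$$\Phi(u,x)=\sum_{\alpha=0}^{L-1}\tau\big((L-1)\langle c,u\rangle-\alpha\big)\,\xi_\alpha,\qquad h(u)=u_1.\tag{8}$$

The weights are nonnegative and sum to at most one, so the state stays in $I^D$. One step takes $0$ to $\xi_0$. One step with $c$ equal to the $k$th coordinate vector is a round of type $k$, with $a_\alpha=\alpha/(L-1)$. Lemma 3 with $m=T$ gives two inputs that the cascade confuses at time $T$ and whose outputs are $0$ and $1$. The error on one of them is at least $1/2$.

For the upper bound on $N_c$, note that $(r+1)d\ge D$. At each time $t<T$, let units $rt+1,\dots,r(t+1)+1$ store the coordinates of $u(t)$. For $t\ge1$, all units holding $u(t-1)$ have indices at most $rt+1$. Thus (3) lets each new holder compute its coordinates. At time $T$, unit $rT+1$ computes and stores $h(u(T))$. This realization is exact.

For the upper bound on $N_b$, put $q=D-d$ and $N=2qT+1$. Write $u=(u',u'')\in\mathbb R^q\times\mathbb R^d$, and use the maximum norm. Let $U=U'\times U''$ be a cube containing the unit neighborhood of every state reachable by time $T$.

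Choose $\delta_T,\delta_{T-1},\dots,\delta_0\in(0,1)$ in that order. After choosing $\delta_t$, apply Lemma 1 in $\mathbb R^q$ to obtain $N$ families and a margin $\eta_t$. By uniform continuity, we can choose $\delta_t$ so small that, whenever $u$ is reachable by time $T$ and $|w-u|\le\delta_t$,

$$|h(w)-h(u)|\le\epsilon/2,\tag{9}$$

and, if $t<T$,

$$|\Phi(w,x)-\Phi(u,x)|\le\eta_{t+1}\quad\text{for all }x\in I^n.\tag{10}$$

Fix $p\le N$ and $t<T$. For the finitely many cubes $E$ of family $p$ at time $t$ that meet $U'$, choose vectors $b_E$ so that the sets $b_E+U''$ are disjoint. Define an encoder and a decoder by

$$\mathcal E_{p,t}(v)=b_E+v''\quad(v\in U,\ v'\in E),$$

$$\mathcal D_{p,t}(b_E+v'')=(\text{center of }E,\ v'')\quad(v''\in U'').$$

Extend both continuously. Unit $p$ computes $v_p(0)=\Phi(0,x(0))$ and then, for $t<T$,

$$s_p(t)=\mathcal E_{p,t}(v_p(t)),\qquad v_p(t+1)=\Phi(\mathcal D_{p,t}(s_p(t)),x(t+1)).$$

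At time $T$ it stores $h(v_p(T))$. This is a recursion of the form (2).

Fix an input. Call $p$ *good* if, at each $t<T$, the ball of radius $\eta_t$ about the true value $u'(t)$ lies in a cube of family $p$. At most $qT$ units are not good.

For a good unit, we show by induction that $|v_p(t)-u(t)|\le\eta_t$. This holds at $t=0$. If it holds at $t<T$, then $v_p(t)\in U$, and $v_p'(t)$ lies in the same cube as $u'(t)$. Hence $\mathcal D_{p,t}(s_p(t))$ is within $\delta_t$ of $u(t)$, and (10) gives the next step.

By (9), each good unit supplies an estimate of the output within $\epsilon/2$ at every time. The estimate is $h(\mathcal D_{p,t}(s_p(t)))$ for $t<T$, and the stored value for $t=T$. Good units form a strict majority, so the median of the $N$ estimates is a continuous readout with error at most $\epsilon/2$. ∎

*Proof of Theorem 2:* Let $e$ be the first coordinate vector of $\mathbb R^D$. Consider the disjoint compact sets

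$$S_0=I^D,\qquad S_1=I^D+2e,\qquad S_2=\{(4+w)e:0\le w\le\tfrac12\},\qquad S_3=\{5e\}.$$

We define finitely many operations on these sets.

- **Start** sends $S_0$ to the point $2e$.
- **Select $k$** sends $u\in S_0$ to $(4+u_k)e$.
- **Advance** fixes $S_0$ pointwise. It sends $u\in S_1$ to $u-2e$, sends $(4+w)e\in S_2$ to $(4+2w)e$, and sends $5e$ to $2e$.
- **Write $i$**, with a parameter $\zeta\in I$, fixes $S_0$, $S_2$, and $S_3$ pointwise. It sends $v+2e\in S_1$ to $\hat v+2e$, where $\hat v$ is $v$ with its $i$th coordinate replaced by $\zeta$.

Assign disjoint closed subintervals of $(0,1)$ to the operations. On the interval of a write operation, let $\zeta$ be an affine function of $x$ with range $I$. Each prescription is then affine in $(u,x)$ on a compact set, and these sets are disjoint. Multiply the affine formulas by smooth cutoff functions with disjoint compact supports in $\mathbb R^D\times(0,1)$, and add them. The result is a smooth $\Phi$ that performs every operation and vanishes at $x=0$.

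This one system supports tables of every size $L$, with $a_\alpha=2^{-\alpha}$. The opening word consists of Start, $D$ writes, and Advance, and has length $D+2$. A round of type $k$ begins with Select $k$. For each $\alpha=0,\dots,L-1$ it then has one Advance followed by $D$ writes of the coordinates of $\xi_\alpha$. It ends with one more Advance, so its length is $2+(D+1)L$.

To check the round, suppose $u_k=2^{-\alpha}$. After selection and $\alpha$ advances, the state is $5e$, and the intervening writes have no effect. The Advance preceding entry $\alpha$ moves the state into $S_1$, where it is overwritten to become $\xi_\alpha+2e$. The next Advance moves it to $\xi_\alpha\in S_0$, where it remains.

Apply Lemma 3 with $r=1$, $m=N$, and $L=dN+1$. Since $d\le D-1$ and $D\ge2$, the resulting inputs have length

$$D+2+N\big(2+(D+1)(dN+1)\big)\le D^2(N+1)^2.$$

Their final outputs are $0$ and $1$. If the error on $[0,T]$ is less than $1/2$, their final time must exceed $T$. This gives (6). ∎

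*Proof of Corollary 1:* For $n>T$, the upper bound follows from (4). For $n\le T$, take $B=\lceil\sqrt{T/n}\rceil$. Let the first $nB$ units store the samples of the current block. At the end of each block, let a fresh group of $D$ later units compute and hold the system state, using the preceding group, the stored samples, and the current input. The readout recovers the output exactly. The number of units is at most

$$nB+D(T+1)/B\le(2+2D)\sqrt{nT}.$$

For $n\le D$, the lower bound follows from (6) and $N_c\ge1$. Suppose $n>D$. Put $g=\lfloor(n-1)/D\rfloor\ge n/(2D)$, $N=N_c$, and $L=dN+1\le DN$. Use one channel to name an operation and $gD$ channels to carry $g$ table entries. Split the indices $0,\dots,L-1$ into $\lceil L/g\rceil$ batches of size at most $g$.

The opening operation sets the state to a supplied entry. Keep the Select operations and the numbers $a_\alpha=2^{-\alpha}$ from the preceding proof. For each batch, introduce an operation that sends $(4+a_\alpha)e$ to $\xi_\alpha$ when $\alpha$ is in the batch. It fixes the other such points and fixes $I^D$ pointwise. Tietze's theorem gives a continuous $\Phi$ performing these operations, and we take $h(u)=u_1$.

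The opening word has length one, and a round has length $1+\lceil L/g\rceil$. By the definition of $N_c$, some cascade of $N$ units has error less than $1/2$ on $[0,T]$. Lemma 3 therefore forces

$$T<N(2+L/g)\le2N+2D^2N^2/n.$$

Hence $N\ge\min\{T/4,\sqrt{nT}/(2D)\}$. ∎

*Proof of Theorem 3:* Call $\psi:I^\ell\to\mathbb R$ *additive* if it is a sum of continuous functions of the individual coordinates. In this proof $|\cdot|$ is the Euclidean norm. We use Kashin's theorem [22] in the following form. There is an absolute constant $\kappa$ such that, for every even $H$, the space $\mathbb R^H$ has a subspace of dimension $H/2$ on which $\sqrt H\,|y|\le\kappa\|y\|_1$.

*Lemma 4:* Let $H$ be even, with $H\ge2M$ and $H\ge64\kappa^2\ell$. There are vectors $w_1,\dots,w_H\in\mathbb R^M$ with the following property. For every continuous $g:I^\ell\to\mathbb R^M$ and every $\epsilon>0$, there are additive functions $\psi_p$ and bounded, uniformly continuous functions $\chi_p:\mathbb R\to\mathbb R$ such that

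$$\Big|g(z)-\sum_{p=1}^H\chi_p(\psi_p(z))\,w_p\Big|<\epsilon\qquad\text{for all }z\in I^\ell.\tag{11}$$

*Proof:* Let $W$ be an $M\times H$ matrix with orthonormal rows in Kashin's subspace, and let the $w_p$ be its columns. The operator norm of $W$ is one. The convex set $W[-1,1]^H$ has support function

$$\|W^{\mathsf T}v\|_1\ge\sqrt H\,|v|/\kappa.$$

Thus every $v\in\mathbb R^M$ equals $W\xi$ for some $\xi$ with $\|\xi\|_\infty\le\kappa|v|/\sqrt H$.

Starting from $\psi_p=\chi_p=0$, it suffices to halve the error of any given representation. Let $\Delta(z)$ be its residual. Suppose $R=\max|\Delta|>0$, and put $a=\kappa R/\sqrt H$. Represent $\Delta$ as above at the points of a fine grid, and interpolate the coefficient vectors multilinearly. This gives a continuous $\xi:I^\ell\to[-a,a]^H$ with

$$|W\xi(z)-\Delta(z)|\le R/12.$$

Take $H$ families from Lemma 1 with $q=\ell$, and intersect their cubes with $I^\ell$. Choose $\delta$ small enough for the following two steps.

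First, require each coordinate of $\xi$ to vary by at most $R/(12\sqrt H)$ on each cube.

Second, perturb each one-variable summand of $\psi_p$ so that it is constant on each interval of family $p$. Choose these finitely many constants linearly independent over the rationals. The resulting additive function $\psi_p'$ is constant on each cube of family $p$, with different values on different cubes. The perturbation can be made arbitrarily small by decreasing $\delta$. By uniform continuity of the $\chi_p$, we may assume that it changes the sum in (11) by at most $R/12$.

For each nonempty cube $E$ of family $p$, choose $z_E\in E$ and set $\chi_p'(\psi_p'(z_E))=\xi_p(z_E)$. Extend $\chi_p'$ piecewise linearly, with values in $[-a,a]$.

Every $z$ lies in a cube of all but at most $\ell$ families. The vector with entries $\chi_p'(\psi_p'(z))$ therefore differs from $\xi(z)$ in norm by at most

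$$R/12+2a\sqrt\ell\le R/12+R/4.$$

The representation with inner functions $\psi_p'$ and outer functions $\chi_p+\chi_p'$ has error at most $3R/12+R/4=R/2$. ∎

We now finish the proof of Theorem 3. Take $\ell=nB$ and the least admissible $H$, so that $H=O(nB+M)$. Apply Lemma 4 to each $f_j$ with tolerance $\epsilon/(2m)$. This gives functions $\psi_{p,j}$ and $\chi_{p,j}$, with the same vectors $w_p$ for every $j$.

Fix $\theta\in(0,1/2]$. For each $p$ use two scalar units, both starting at zero. At the first step of each block, both multiply their states by $\theta$. At every step of block $j$, both add the summands of $\psi_{p,j}$ that involve the current input. At the last step, after this addition, the second unit also applies

$$s\mapsto s+\theta^j\chi_{p,j}(s).\tag{12}$$

Each unit reads only its own state and the current input.

Let $a_{p,j}$ and $b_{p,j}$ be the two states at the end of block $j$. Let $c_{p,j}=\theta b_{p,j-1}+\psi_{p,j}(z_j)$ be the argument in (12). Then

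$$b_{p,j}-a_{p,j}=\theta(b_{p,j-1}-a_{p,j-1})+\theta^j\chi_{p,j}(c_{p,j}),$$

and consequently

$$\theta^{-j}\sum_{p=1}^H(b_{p,j}-a_{p,j})\,w_p=\sum_{i=1}^j\sum_{p=1}^H\chi_{p,i}(c_{p,i})\,w_p.\tag{13}$$

The $b_{p,i}$ are bounded uniformly in the input and in $\theta\le1/2$. Hence $c_{p,i}\to\psi_{p,i}(z_i)$ uniformly as $\theta\to0$. For small $\theta$, the right side of (13) is within $\epsilon$ of $\sum_{i\le j}f_i(z_i)$ for every $j\le m$.

During block $j+1$, before its last step, the difference between the two units is $\theta(b_{p,j}-a_{p,j})$. The same sum is therefore available at those times through a linear readout.

Finally, add $nB$ units, each of which copies one designated sample from every block and holds it. The bank has $2H+nB=O(nB+M)$ units. ∎
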